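# The Exact Tradeoff Between Sample Size and Program Size in Convex Low-Rank Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many samples the best convex regularizer of a given size needs in order to estimate an $n\times n$ matrix of rank $r$. The regularizer may use any number of auxiliary variables and $N$ convex constraints of dimension $\ell$. The constraints are arbitrary apart from a mild regularity condition. We show that the optimal sample size has order $rn+rn^2/(\sqrt{\ell}+\log(2+N/n^2))$, capped at $n^2$, provided that $N\ge n^2$ and a constraint can hold a matrix of order $r+1$. For $r=o(n)$, we then compute the exact tradeoff curve in two regimes. Small constraints match the nuclear norm precisely when their number reaches $(2/\sqrt e)^{n+o(n)}$. Polynomially many semidefinite constraints match it precisely when their order reaches $(2-4096/(225\pi^2)+o(1))\,n\approx0.1555\,n$.**

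***Index Terms*—Convex optimization, extended formulations, low-rank matrices, phase transitions, resource tradeoffs, statistical dimension**

## I. Motivation

A convex estimator consumes both samples and computation. Bruer, Tropp, Cevher, and Becker [1] argue that a surplus of the first can pay for a saving in the second: we may switch to a regularizer that is easier to optimize and accept its larger descent cones. They study one family of regularizers, obtained by dual smoothing, and they call for a broader geometric theory of such tradeoffs.

Such a theory needs a converse. Among *all* convex regularizers within a computational budget, which needs the fewest samples? We answer this question for low-rank matrix regression, one of the case studies in [1]. Our budget is the size of the convex program. We count its constraints, or *blocks*, and their dimension, since these determine the projections that a splitting method performs in each iteration. The answer rests on the following principle.

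> *Near a typical low-rank matrix, every convex program behaves like a list of positivity tests, one for each block. Tests on random subspaces are as effective as any others.*

Write $\int h$ for the integral of $h(x)$ against the semicircle density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. For $\tau\ge2$, set

$$J(\tau)=-\int\log(1-x/\tau),\qquad \theta(\tau)=\int\sqrt{1-x/\tau}.\tag{1}$$

The table summarizes our results. For comparison, the nuclear norm uses one semidefinite block of order $2n$ and needs $(6+o(1))rn$ samples when $r=o(n)$.

| Budget | Optimal sample size | Result |
|---|---|---|
| $N$ convex blocks of dimension $\ell$ | of order $\min\{n^2,\,rn+rn^2/t\}$, where $t=\sqrt\ell+\log(2+N/n^2)$ | Theorem V.2 |
| $e^{J(\tau)n}$ convex blocks of dimension $o(n^2)$ | $(2+\tau^2+o(1))\,rn$ | Theorem VI.1 |
| Polynomially many semidefinite blocks of order $2(1-\theta(\tau)^2)n$ | $(2+\tau^2+o(1))\,rn$ | Theorem VII.1 |

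The lower bounds hold on average over random signals, and they assume no symmetry or homogeneity of the regularizer. The upper bounds hold for every signal of rank at most $r$.

### A. Related Work and Our Contributions

Chandrasekaran and Jordan [2] obtain time–data tradeoffs from hierarchies of relaxations. Like [1], they exhibit achievable tradeoffs without proving them optimal. The link between sample size and descent cones comes from [3]–[5]. The lower bounds in [6], [7] concern combinations of particular norms.

The closest lower bounds concern approximations of the set of $n\times n$ density matrices. Fawzi [8] shows that a linear relaxation needs size $\exp(cn^{1/3})$ to preserve Gaussian width within a constant factor. Song and Parrilo [9] obtain $\exp(c\min\{n^{1/3},\sqrt{n/k}\})$ for semidefinite blocks of order $k$, with stronger bounds in the absence of auxiliary variables. The papers [10]–[12] rule out *exact* representations of the semidefinite cone by simple cones. These results address global approximation or representation. They do not control the descent cones of an arbitrary regularizer.

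To our knowledge, this paper gives the first exact thresholds for sample size as a function of program size. It also gives the first sharp bound for general convex blocks. That bound says that no convex set, however hard it is to optimize over, improves on a semidefinite cone of the same dimension by more than a constant factor.

We borrow several ideas. The splitting of a valid inequality among blocks is the factorization argument of Yannakakis and of Gouveia et al. [13]. Expanding a lift at a generic smooth point is an idea of Scheiderer [14]. Our linear test resembles the union bound in [9]. Our constructions adapt the random nets of Aubrun and Szarek [15] and the blockwise nuclear norms used in imaging [16]. The operator argument in Appendix B is in the style of Lehner [17].

### B. Roadmap to the Tradeoff

Section II states the problem. Section III derives an inequality that every small program must obey. Section IV constructs small programs with good descent cones. Section V combines the two to obtain the general tradeoff. Sections VI and VII compute the exact curves. The appendices contain three longer proofs.

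## II. Low-Rank Matrix Regression

### A. The Data Model

Let $n\ge2$ and $1\le r\le n$. We observe

$$b=A\operatorname{vec}(X^\natural)+v,$$

where $X^\natural\in\mathbb R^{n\times n}$ has rank at most $r$, the matrix $A$ is uniformly random with $m$ orthonormal rows, and $v$ is Gaussian noise of variance $\sigma^2$. A *regularizer* is a convex function $f:\mathbb R^{n\times n}\to\mathbb R$ chosen before $A$ and $b$ are drawn.

Throughout, $G$ is an $n\times n$ standard Gaussian matrix. The letters $c,C$ denote positive constants, which are absolute in the statements of theorems. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *density matrix* is positive semidefinite (psd) with trace one. We put

$$\widetilde Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$

### B. Sample Size and Statistical Risk

**Definition II.1** (Statistical dimension [3])**.** The descent cone $\mathcal D(f;X)$ consists of the directions $D$ such that $f(X+sD)\le f(X)$ for some $s>0$. Its statistical dimension is

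$$\delta(f,X)=\mathbb E\operatorname{dist}^2\big(G,\mathcal D(f;X)^\circ\big).$$

Without noise, minimizing $f$ subject to the observations passes from failure to success at $m\approx\delta(f,X^\natural)$ [3]. With noise, least squares under the constraint $f(X)\le f(X^\natural)$ has normalized prediction risk approximately $\min\{1,\delta/m\}$ in the worst case over $\sigma$; see [4] and [1, Fact III.3]. Thus $\delta$ governs both sample size and risk.

For a class $\mathcal R$ of regularizers, define

$$\delta_{\rm avg}(\mathcal R)=\inf_{f\in\mathcal R}\mathbb E\,\delta(f,UV^T),\qquad
\delta_{\max}(\mathcal R)=\inf_{f\in\mathcal R}\ \sup_{\operatorname{rank}X\le r}\delta(f,X),$$

where $U,V\in\mathbb R^{n\times r}$ are independent and standard Gaussian. Clearly $\delta_{\rm avg}\le\delta_{\max}$.

### C. The Size of a Regularizer

Fix an o-minimal expansion of the real field [18], and call its definable sets *tame*. For example, we may allow all sets defined using polynomials, exponentials, and logarithms.

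**Definition II.2** (Formulation)**.** An *$(\ell,N)$-formulation* of $f$ consists of an affine space $\mathcal A$ of triples $\omega=(X,s,u)$, affine maps $L_j$, and tame convex sets $C_j\subset\mathbb R^\ell$, such that

$$f(X)\le s\iff\text{there is }u\text{ with }\omega\in\mathcal A\text{ and }L_j\omega\in C_j\ (j=1,\dots,N).$$

The formulation is *semidefinite of order $k$* if each $C_j$ is the cone of psd matrices of some order at most $k$. We denote the corresponding classes by $\mathcal R(\ell,N)$ and $\mathcal S(k,N)$.

Auxiliary variables and linear equations are free. The definition covers linear, second-order cone, exponential cone, hyperbolic, and copositive programs. The smoothing $f+\frac\mu2\|\cdot\|_F^2$ of [1] adds only $n^2$ blocks of dimension two.

### D. Standard Tools

We use Gaussian concentration, the Sudakov–Fernique inequality, Sudakov minoration, and Talagrand's comparison theorem for subgaussian processes [19]. The Gaussian width of a set $K$ is denoted by $w(K)$.

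The spectral distribution of $\widetilde G/\sqrt n$ tends to the semicircle law, and its norm tends to $2$. A Lipschitz function, applied to symmetric matrices, is Lipschitz in the Frobenius norm. Consequently, both the norm and the Lipschitz spectral averages of $\widetilde G/\sqrt n$ deviate from their limits by a fixed amount with exponentially small probability.

## III. A Geometric Obstruction

In this section, $f$ has an $(\ell,N)$-formulation, and we study the function $F(U,V)=f(UV^T)$.

### A. The Curvature of Level Sets

**Lemma III.1.** *Let $h:\mathbb R^d\to\mathbb R$ be convex, and $C^2$ on an open set of full measure. At points of this set where $\nabla h\ne0$, put*

$$\kappa=\operatorname{tr}(\Pi\,\nabla^2h\,\Pi)/\|\nabla h\|,$$

*where $\Pi$ projects onto $(\nabla h)^\perp$. Put $\kappa=0$ elsewhere. Then $\mathbb E\,\kappa(g)\le\sqrt d$ for a standard Gaussian vector $g$.*

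*Proof:* Let $h_\varepsilon$ be a mollification of $h$, and set $\nu_\varepsilon=\nabla h_\varepsilon/(\varepsilon^2+\|\nabla h_\varepsilon\|^2)^{1/2}$. Convexity gives

$$\operatorname{div}\nu_\varepsilon=\frac{\langle\nabla^2h_\varepsilon,\,I-\nu_\varepsilon\nu_\varepsilon^T\rangle}{(\varepsilon^2+\|\nabla h_\varepsilon\|^2)^{1/2}}\ge0.$$

Integration by parts gives $\mathbb E\operatorname{div}\nu_\varepsilon(g)=\mathbb E\langle g,\nu_\varepsilon(g)\rangle\le\sqrt d$. Apply Fatou's lemma. ∎

Definable choice and cell decomposition [18, Chs. 6, 7] provide a tame selection of feasible points

$$\omega(U,V)=\big(UV^T,F(U,V),u(U,V)\big)$$

and an open set $\Omega$ of full measure with the following properties.

- The factors $U,V$ have rank $r$, and $\omega$ is $C^2$.
- At each point, each of $\nabla_UF$ and $\nabla_VF$ is nonzero or vanishes on a neighborhood.
- For a semidefinite formulation, each $L_j\omega$ has locally constant rank.

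The function $F$ is convex in each factor separately. Let $\kappa_U,\kappa_V$ be the two curvatures from Lemma III.1. Since $\mathbb E\|U\|\le\sqrt n+\sqrt r$, the quantity

$$\Theta=\kappa_U\|V\|+\kappa_V\|U\|\quad\text{satisfies}\quad\mathbb E\,\Theta\le2\sqrt{nr}\,(\sqrt n+\sqrt r).\tag{2}$$

### B. Splitting the Hessian Among the Blocks

Fix $(U,V)\in\Omega$, and let $X=UV^T$. If $Z\in\partial f(X)$, then $(U,V)$ minimizes $F(U',V')-\langle Z,U'V'^T\rangle$. Hence

$$\nabla_UF=ZV,\qquad\nabla_VF=Z^TU,\qquad H_Z:=\nabla^2F-\widetilde Z\otimes I_r\succeq0.\tag{3}$$

**Lemma III.2.** *There are spaces $\mathcal L_1,\dots,\mathcal L_N$ of symmetric matrices, each of dimension at most $\ell$, such that every $Z\in\partial f(X)$ satisfies*

$$H_Z=\sum_jH_j,\qquad H_j\in\mathcal L_j,\quad H_j\succeq0.$$

*For a semidefinite formulation of order $k$, we may take $H_j=\sum_{i\le k}A_{ji}^TR_jA_{ji}$. Here $R_j\succeq0$, and the matrices $A_{ji}$ have at most $k$ rows and do not depend on $Z$.*

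*Proof:* Choose $\bar\omega$ in the relative interior of the feasible set. Replace each $C_j$ by the face that contains $L_j\bar\omega$ in its relative interior. This leaves the feasible set unchanged [20, Thms. 18.1, 18.2], and it makes the sum and chain rules for normal cones valid [20, Thms. 23.8, 23.9].

The functional $s-\langle Z,X'\rangle$ attains its minimum over the feasible set at $\omega_0=\omega(U,V)$. Therefore there are multipliers $z_j$ such that, for $\omega=(X',s,u)\in\mathcal A$,

$$s-f(X)-\langle Z,X'-X\rangle=\sum_j\langle z_j,L_j\omega-L_j\omega_0\rangle,$$

and $\langle z_j,\cdot-L_j\omega_0\rangle\ge0$ on $C_j$. Substitute $\omega=\omega(U',V')$. Each summand has a minimum at $(U,V)$, so its Hessian $H_j$ is psd. This Hessian depends linearly on $z_j\in\mathbb R^\ell$, which proves the first claim.

A face of a psd cone is a smaller psd cone. In that case, $z_j$ is a psd matrix $R_j$ supported on the kernel of $L_j\omega_0$. Write $B=L_j\omega(U',V')$ in blocks according to the range and kernel of $L_j\omega_0$. Constant rank gives $B_{22}=B_{21}B_{11}^{-1}B_{12}$, and $B_{21}$ vanishes at $(U,V)$. The Hessian of $\langle R_j,B_{22}\rangle$ in a direction $h$ is therefore

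$$2\big\langle R_j,\ \dot B_{21}(h)\,B_{11}^{-1}\,\dot B_{21}(h)^T\big\rangle.$$

Let $A_{ji}h$ be the $i$th column of $\sqrt2\,\dot B_{21}(h)B_{11}^{-1/2}$. ∎

### C. An Inequality for the Polar Cone

Let $T=\{PV^T+UR^T:P,R\in\mathbb R^{n\times r}\}$ be the tangent space at $X$. It has dimension $r(2n-r)$.

**Proposition III.3.** *For each $(U,V)\in\Omega$, there exist*

- *a density matrix $M_0$ of order $2n$;*
- *matrices $W_0\in\mathbb R^{n\times n}$ and $W_1\in T$ of unit Frobenius norm;*
- *sets $K_1,\dots,K_N$ of density matrices of order $2n$, each spanning at most $\ell$ dimensions,*

*with the following property. Call a symmetric matrix $\Sigma$* admissible *if $\langle\Sigma,M\rangle\ge0$ for all $M\in\bigcup_jK_j$, and let $S$ be its upper right $n\times n$ block. Every $Y\in\mathcal D(f;X)^\circ$ has $P_TY=yW_1$ for some $y\ge0$, and every admissible $\Sigma$ satisfies*

$$2r\langle S,Y\rangle\le\Theta\,y\,|\langle\Sigma,M_0\rangle|+\big(2r|\langle S,W_0\rangle|+4\|S\|\big)\|Y\|_F.\tag{4}$$

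*For a semidefinite formulation of order $k$, we may instead define "admissible" to mean psd on each of at most $krN$ fixed subspaces of dimension at most $k$.*

*Proof:* First suppose that $\nabla_UF$ vanishes near $(U,V)$. The $UU$ and $UV$ blocks of $\nabla^2F$ then vanish, so (3) forces $Z=0$ throughout a neighborhood. Thus every nearby product $U'V'^T$ minimizes $f$. For small $P,R$, the convex cone $\mathcal D(f;X)$ contains $\pm PV^T$, $\pm UR^T$, and $PV^T+UR^T+PR^T$. It is therefore the whole space, and the proposition is trivial. The same argument applies to $\nabla_VF$.

Now suppose that both gradients are nonzero. Then $0\notin\partial f(X)$, and the polar cone is generated by $\partial f(X)$. By homogeneity, it suffices to treat $Y=Z\in\partial f(X)$. By (3), all subgradients have the same nonzero projection $yW_1$ onto $T$.

Let $\Pi=\Pi_U\oplus\Pi_V$, where $\Pi_U$ and $\Pi_V$ project orthogonally to the two gradients. Let $\Psi(H)$ be the partial trace of $\Pi H\Pi$ over the factor $\mathbb R^r$. That is,

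$$\langle\Sigma,\Psi(H)\rangle=\langle\Sigma\otimes I_r,\Pi H\Pi\rangle.$$

The map $\Psi$ preserves positivity. Let $K_j$ consist of the density matrices in $\Psi(\mathcal L_j)$. Lemma III.2 gives $\langle\Sigma,\Psi(H_Z)\rangle\ge0$ for admissible $\Sigma$. In the semidefinite case, the same conclusion holds if $\Sigma$ is psd on the row space of each of the $r$ column blocks of each $A_{ji}\Pi$.

Let $Z_0$ be the subgradient of least Frobenius norm, and put $D=Z-Z_0$. Both $\|Z_0\|_F$ and $\|D\|_F$ are at most $\|Z\|_F$. We have

$$\langle\Sigma,\Psi(H_{Z_0})\rangle\ge\langle\Sigma,\Psi(\widetilde D\otimes I_r)\rangle
=2\langle S\otimes I_r,\Pi_U(D\otimes I_r)\Pi_V\rangle
\ge2r\langle S,D\rangle-4\|S\|\|D\|.$$

The last step holds because the projections alter $D\otimes I_r$ by two rank-one matrices, each of norm at most $\|D\|$. Finally,

$$\operatorname{tr}\Psi(H_{Z_0})=\kappa_U\|ZV\|_F+\kappa_V\|Z^TU\|_F\le\Theta y.$$

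Normalize $Z_0$ and $\Psi(H_{Z_0})$ to obtain $W_0$ and $M_0$. If $\Psi(H_{Z_0})=0$, any $M_0$ will do. ∎

We apply the proposition with $Y$ equal to the projection of $G$ onto the polar cone. Put $\xi=\langle G,W_1\rangle$. Then $\|Y\|_F\le\|G\|_F$ and $y\le|\xi|+\|G-Y\|_F$. Projecting $G-Y$ onto $T$ also gives

$$\delta(f,X)=\mathbb E\|G-Y\|_F^2\ge r(2n-r)-1+\mathbb E(y-\xi)^2.\tag{5}$$

## IV. A Computational Opportunity

In this section, we relax the semidefinite program for the nuclear norm while retaining the subgradients that matter. We work with $q\times q$ matrices, where $q\ge r$, so that the construction can also be applied to submatrices.

### A. Testing Positivity on Subspaces

Let $\mathcal E$ be a finite family of subspaces of $\mathbb R^{2q}$. Define

$$f_{\mathcal E}(X)=\min\left\{\tfrac12\operatorname{tr}B:\ B=\begin{pmatrix}B_{11}&X\\X^T&B_{22}\end{pmatrix}\text{ is psd on each }E\in\mathcal E\right\}.$$

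The choice $\mathcal E=\{\mathbb R^{2q}\}$ gives the nuclear norm $\|X\|_{S_1}$. To any other family we add the coordinate planes, which ensures that the minimum is attained. Always $f_{\mathcal E}\le\|\cdot\|_{S_1}$.

Let $\mathcal C(\mathcal E)$ be the cone generated by the matrices $aa^T$ with $a\in E\in\mathcal E$. It is closed, being a finite sum of closed subcones of the psd cone.

Suppose that $X$ has rank $r'\le r$, singular vectors $U_0,V_0$, and tangent space $T$. For $W\in T^\perp$ with $\|W\|<1$, set

$$Z_W=U_0V_0^T+W,\qquad Q_W=I-\widetilde Z_W.$$

The matrix $Q_W$ has eigenvalues $0$ and $2$, each with multiplicity $r'$. Its other eigenvalues are $1\pm\sigma_i(W)$ for $i\le q-r'$.

**Lemma IV.1.** *If $Q_W\in\mathcal C(\mathcal E)$, then $Z_W\in\partial f_{\mathcal E}(X)$.*

*Proof:* Every feasible $B$ has $\langle Q_W,B\rangle\ge0$, so $f_{\mathcal E}\ge\langle Z_W,\cdot\rangle$ everywhere. Equality holds at $X$ because $\langle Z_W,X\rangle=\|X\|_{S_1}$. ∎

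Let $G_q$ be a $q\times q$ standard Gaussian matrix, and let $\gamma>0$. Suppose that the lemma applies to $W=0$, and that it applies to $W=P_{T^\perp}G_q/\gamma$ except with probability $Ce^{-cq}$. Using $W=0$ on the exceptional event, we obtain

$$\delta(f_{\mathcal E},X)\le\mathbb E\operatorname{dist}^2\big(G_q,\gamma\,\partial f_{\mathcal E}(X)\big)\le2rq+r\gamma^2+C.\tag{6}$$

### B. Choosing the Subspaces

**Lemma IV.2.** *Let $\mathcal Q$ be a set of psd matrices of order $2q$, and let $0<\varepsilon\le1/2$. Suppose that the following holds whenever $Q\in\mathcal Q$ and $\langle B,Q\rangle<0$. With probability at least $\varepsilon$, a uniformly random $k$-dimensional subspace contains a vector $a\in\operatorname{range}Q$ with $a^TBa<0$.*

*Then $\mathcal Q\subset\mathcal C(\mathcal E)$ for some family $\mathcal E$ of at most $(2q)^C\varepsilon^{-1}\log(1/\varepsilon)$ subspaces of dimension $k$.*

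*Proof:* Given $(Q,B)$ and a basis of the subspace, Gaussian elimination decides the event with polynomially many arithmetic operations and comparisons. By [21], a class with $d$ real parameters and a membership test of length $s$ has VC dimension $O(ds)$. Our events therefore have VC dimension at most $(2q)^C$.

By the $\varepsilon$-net theorem [22], some family $\mathcal E$ of the stated size meets every such event of probability at least $\varepsilon$. If $Q\in\mathcal Q\setminus\mathcal C(\mathcal E)$, separation yields a matrix $B$ that is psd on all of $\mathcal E$ and has $\langle B,Q\rangle<0$. This is a contradiction. ∎

Define $\Lambda(W)=-\frac12\log\det(I-W^TW)$.

**Proposition IV.3.** *For each $s\ge1$, there is a family $\mathcal E$ of at most $(2q)^C\exp(s+C(r+\sqrt s))$ subspaces of dimension at most $r+1$ with the following property. For every $X$ of rank at most $r$, we have $Q_W\in\mathcal C(\mathcal E)$ whenever $\Lambda(W)\le s$.*

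*Proof:* Work in the range of $Q=Q_W$, and suppose that $\langle B,Q\rangle<0$. A random subspace of dimension $r+1$ meets this range in a subspace that contains a uniformly random line. Thus it suffices to bound from below the standard Gaussian measure of $\{a:a^TBa<0\}$.

Under $N(0,Q)$, this set has probability at least an absolute constant $c_0$. Indeed, a centered Gaussian quadratic form has fourth moment at most $15$ times its squared variance, so it is nonpositive with probability bounded below.

Under the same law, the log likelihood ratio of $N(0,Q)$ to $N(0,I)$ has mean and variance

$$\tfrac12\operatorname{tr}(Q-I-\log Q)\le r+s,\qquad\tfrac12\|Q-I\|_F^2\le r+2s.$$

By Chebyshev's inequality, it is at most $s+C(r+\sqrt s)$ outside an event of probability $c_0/2$. Changing measure, we may apply Lemma IV.2 with $\varepsilon=\frac{c_0}2\exp(-s-C(r+\sqrt s))$. ∎

## V. A Time–Data Tradeoff

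### A. The Width of One Block

To use Proposition III.3, we need to know how large a set $K_j$ can be. Its dimension alone gives $w(K_j)\le\sqrt\ell$. Positivity improves the exponent.

**Theorem V.1** (Width of a section)**.** *If a nonempty set $K$ of density matrices spans at most $\ell$ dimensions, then $w(K)\le C\ell^{1/4}$.*

See Appendix A for the proof. The bound is independent of the order of the matrices. It is sharp for the set of all density matrices of a given order.

### B. The Tradeoff for All Budgets

**Theorem V.2.** *Let $t=\sqrt\ell+\log(2+N/n^2)$ and $m_\star=\min\{n^2,\,rn+rn^2/t\}$. For all $n,r,\ell,N$,*

$$\delta_{\rm avg}(\mathcal R(\ell,N))\ge c\,m_\star.$$

*If $N\ge n^2$ and $\ell\ge\binom{r+2}2$, then $\delta_{\max}(\mathcal R(\ell,N))\le C\,m_\star$, and a semidefinite formulation attains this bound.*

*Proof of the lower bound:* Fix $(U,V)\in\Omega$, and write $\delta=\delta(f,UV^T)$. By (5), we have $\delta\ge rn/2\ge1$. In particular, we may assume that $n$ is large. Let $\varepsilon=1/100$ and $K_0=\{M_0\}$, and discard any empty $K_j$.

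The seminorms $p_j(S)=\sup_{M\in K_j}|\langle\widetilde S,M\rangle|$ are $1$-Lipschitz. Theorem V.1 and the Sudakov–Fernique inequality give $\mathbb E\,p_j(G)\le C\ell^{1/4}$. By concentration, there is $\lambda\le C\sqrt t$ such that

$$\mathbb P\{p_j(G)>\lambda\}\le\min\left\{\frac12,\frac{\varepsilon^2n^2}{16(N+1)}\right\},\qquad 0\le j\le N.$$

The Gaussian correlation inequality [23] states that symmetric convex sets are positively correlated. Hence the set $\mathcal G=\{S:\max_jp_j(S)\le\lambda\}$ has Gaussian measure at least $\exp(-\varepsilon^2n^2/8)$. By concentration again, $\operatorname{dist}(G,\mathcal G)\le\varepsilon n$ with probability tending to one.

Suppose that $\delta\le\varepsilon^2n^2/4$. With positive probability, the distance bound holds together with

$$\|G-Y\|_F\le2\sqrt\delta,\quad|\xi|\le2,\quad0.9n\le\|G\|_F\le1.1n,\quad\|G\|\le\varepsilon n,\quad|\langle G,W_0\rangle|\le\varepsilon n.$$

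Choose $S\in\mathcal G$ within $\varepsilon n$ of such a $G$. The matrix $\Sigma=\lambda I+\widetilde S$ is admissible, and $|\langle\Sigma,M_0\rangle|\le2\lambda$. The left side of (4) is at least $1.5\,rn^2$, and the last term is at most $0.14\,rn^2$. Therefore

$$rn^2\le2\lambda\Theta(2+2\sqrt\delta)\le8\lambda\Theta\sqrt\delta.$$

By (2), the event $\Theta\le8n\sqrt r$ has probability at least $1/2$. On this event, $\delta\ge c\min\{n^2,rn^2/t\}$. Combine this with $\delta\ge rn/2$. ∎

*Proof of the upper bound:* Fix a small constant $c_1$. If $c_1t<2r$, the trivial bound $\delta\le n^2$ suffices. Otherwise let $q=\min\{n,\lfloor c_1t\rfloor\}$. Pad $X$ with zeros, cut it into $\lceil n/q\rceil^2$ tiles of order $q$, and sum $f_{\mathcal E}$ over the tiles. Each tile has rank at most $r$.

If $\sqrt\ell\ge t/2$, take $\mathcal E=\{\mathbb R^{2q}\}$. Otherwise $N\ge n^2(e^{t/2}-2)$, and we take the family from Proposition IV.3 with $s=q$, which has at most $e^{Cq}$ members. In each case the formulation fits the budget when $c_1$ is small.

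In each case, Lemma IV.1 applies whenever $\|W\|\le1/2$. Use (6) with the common scale $\gamma=6\sqrt q$, and add the squared distances over the tiles. Restricting to the unpadded matrices can only shrink the descent cone. We obtain $\delta\le Crq\lceil n/q\rceil^2\le Crn^2/q$. ∎

For example, a program with $O(n^2)$ blocks of bounded dimension needs a constant fraction of all $n^2$ samples, even at rank one. Polynomially many such blocks can save a factor of order $\log n$, and no more.

### C. Spectral Tests

To obtain exact constants, we replace the linear test $\lambda I+\widetilde S$ by

$$\Sigma=\phi(\widetilde G/\sqrt n),$$

where $\phi$ is bounded and Lipschitz. Invariance under rotations and transposition of $G$ shows that $\mathbb E\Sigma=(\int\phi+o(1))I$. For fixed $\Delta$, the variable $\langle\Sigma,\Delta\rangle$ is a Lipschitz function of $G$ with constant

$$C\|\Delta\|_F/\sqrt n.\tag{7}$$

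**Proposition V.3.** *Let $r=o(n)$. Suppose that $\int\phi>0$ and $\tau:=\int x\phi\big/\int\phi>0$. Consider a sequence of formulations for which $\Sigma$ is admissible with probability tending to one, uniformly on $\Omega$. Then*

$$\mathbb E\,\delta(f,UV^T)\ge(2+\tau^2-o(1))\,rn.$$

*Proof:* Put $\vartheta=\Theta/(2n\sqrt r)$, so that $\mathbb E\vartheta\le1+o(1)$ by (2). It suffices to show, uniformly on $\Omega$, that

$$\delta/(rn)\ge2+\tau^2(3-2\vartheta)-o(1).\tag{8}$$

We may assume that $\delta\le(2+3\tau^2)rn$ and, by (5), that $\vartheta<3/2$. The following estimates hold in probability.

Since $\|S\|_F=O(\sqrt n)$ and $\|G-Y\|_F=o(n)$, we have

$$2\langle S,Y\rangle=\langle\Sigma,\widetilde G\rangle+o(n^{3/2})=2n^{3/2}\left(\int x\phi+o(1)\right).$$

By (7), we have $\langle\Sigma,M_0\rangle=\int\phi+o(1)$ and $\langle S,W_0\rangle=O(n^{-1/2})$. The last term of (4) is thus $o(rn^{3/2})$, and

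$$\vartheta y\ge(\tau-o(1))\sqrt{rn}.$$

It follows that $\mathbb E(y-\xi)^2\ge(1-o(1))\tau^2rn/\vartheta^2$. Now (5) and the inequality $\vartheta^{-2}\ge3-2\vartheta$ give (8). ∎

A nonnegative $\phi$ is always admissible. Concentrating it near $x=2$ shows that every tame regularizer satisfies

$$\mathbb E\,\delta(f,UV^T)\ge(6-o(1))\,rn.\tag{9}$$

## VI. The Exact Tradeoff for Many Small Blocks

Symmetrizing the integrals in (1) shows that $J$ and $1-\theta^2$ decrease strictly and continuously to zero on $[2,\infty)$.

**Theorem VI.1.** *Let $n\to\infty$ with $\binom{r+2}2\le\ell=o(n^2)$ and $n^{-1}\log N\to\nu\in(0,\infty)$. Let $\tau_\star$ be the least $\tau\ge2$ with $J(\tau)\le\nu$. Then*

$$\lim\frac{\delta_{\rm avg}(\mathcal R(\ell,N))}{rn}=\lim\frac{\delta_{\max}(\mathcal R(\ell,N))}{rn}=2+\tau_\star^2.$$

The curve is elementary. For $0<u\le1$, the logarithmic potential of the semicircle law at $u+1/u$ is $u^2/2-\log u$. With $s=u^2$, the optimal sample size $m$ therefore satisfies, in the limit,

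$$\boxed{\ \frac{\log N}{n}=\log(1+s)-\frac s2,\qquad\frac{m}{rn}=4+s+\frac1s,\qquad0<s\le1.\ }$$

The endpoint $s=1$ gives $m=6rn$ and $N=(2/\sqrt e)^{n+o(n)}$. When $r=1$, the optimal programs are second-order cone programs.

### A. The Upper Bound

Take $\tau>\tau_\star$ and $J(\tau)<\nu'<\nu$. Apply Proposition IV.3 with $q=n$ and $s=\nu'n$. The resulting formulation has at most $N$ blocks for large $n$.

For $W=P_{T^\perp}G/(\tau\sqrt n)$, we have $\|W\|<1$ and $\Lambda(W)\le\nu'n$ except with exponentially small probability. Indeed, $\Lambda(W)/n$ concentrates at $-\frac12\int\log(1-x^2/\tau^2)=J(\tau)$. Thus (6) gives $\delta\le(2+\tau^2)rn+C$ for every signal. Let $\tau\downarrow\tau_\star$.

### B. The Lower Bound

By (9), we may assume that $\tau_\star>2$. Fix $2<\tau<\tau_\star$, so that $J(\tau)>\nu$. Put $\chi(x)=1-x/\tau$. Let $\phi_0$ be bounded, Lipschitz, and equal to $\chi^{-1}-1$ on a symmetric neighborhood of $[-2,2]$.

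We have $\int\phi_0>0$ and $\int\chi\phi_0=0$, so $\int x\phi_0=\tau\int\phi_0$. By Proposition V.3, it suffices to show that $\Sigma_0+\eta I$ is admissible with high probability for each $\eta>0$, where $\Sigma_0=\phi_0(\widetilde G/\sqrt n)$. We then let $\eta\downarrow0$ and $\tau\uparrow\tau_\star$.

*1) One vector:* Condition on the singular values $\sigma_i$ of $G/\sqrt n$. With probability tending to one, they lie in the chosen neighborhood and satisfy

$$\prod_i(1-\sigma_i^2/\tau^2)^{1/2}=e^{-n(J(\tau)+o(1))}.$$

Let $\phi_{\rm e}$ and $\phi_{\rm o}$ be the even and odd parts of $\phi_0$. Note that $\phi_{\rm e}\ge0$ in this neighborhood. In the singular vector basis, $\Sigma_0$ is a direct sum of $2\times2$ matrices with diagonal entries $\phi_{\rm e}(\sigma_i)$ and off-diagonal entries $\phi_{\rm o}(\sigma_i)$.

Fix a unit vector $a=(a_1,a_2)$. If either half vanishes, then $a^T\Sigma_0a\ge0$. Otherwise, its coordinates in the singular vector basis have the law of

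$$a'=\big(\|a_1\|\,g_1/\|g_1\|,\ \|a_2\|\,g_2/\|g_2\|\big),$$

where $g=(g_1,g_2)$ is standard Gaussian. Put $\gamma=\|a_1\|/\|a_2\|$ and $D=\gamma^{1/2}I\oplus\gamma^{-1/2}I$.

The event $\big|\|g_1\|/\|g_2\|-1\big|\le n^{-1/4}$ is independent of $a'$ and has probability at least $1/2$ for large $n$. On this event, a positive multiple of $Dg$ lies within $n^{-1/4}$ of $a'$. Hence

$$\mathbb P\{a^T\Sigma_0a<-\eta/2\}\le2\,\mathbb E\,e^{-g^TD\Sigma_0Dg/2}=2\det(I+D\Sigma_0D)^{-1/2}.$$

Each $2\times2$ block of $I+D\Sigma_0D$ has positive diagonal and determinant

$$(1+\gamma\phi_{\rm e})(1+\phi_{\rm e}/\gamma)-\phi_{\rm o}^2\ \ge\ (1+\phi_{\rm e})^2-\phi_{\rm o}^2=(1-\sigma_i^2/\tau^2)^{-1}.$$

The conditional probability is therefore at most $e^{-n(J(\tau)-o(1))}$, uniformly in $a$.

*2) All blocks:* Fix $\varepsilon>0$. By Theorem V.1 and Sudakov minoration, each $K_j$ has an $\varepsilon$-net of size $\exp(C\sqrt\ell/\varepsilon^2)=e^{o(n)}$. Apply the preceding bound to an eigenbasis of each point of each net. Since $J(\tau)>\nu$, with high probability all net points $M'$ satisfy $\langle\Sigma_0,M'\rangle\ge-\eta/2$.

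Now remove the conditioning, and consider

$$R_j=\sup\big\{\langle\Sigma_0,M'-M\rangle:\ M,M'\in K_j,\ \|M-M'\|_F\le\varepsilon\big\}.$$

The increments are centered because $\operatorname{tr}(M'-M)=0$. By (7), Talagrand's comparison theorem, and Theorem V.1,

$$\mathbb ER_j\le C\ell^{1/4}/\sqrt n=o(1).$$

Concentration gives $\mathbb P\{R_j>\eta/2\}\le\exp(-c\eta^2n/\varepsilon^2)$. For small $\varepsilon$, this survives a union bound over all $N$ blocks. Thus $\Sigma_0+\eta I$ is admissible with high probability, and Theorem VI.1 follows. ∎

## VII. The Exact Tradeoff for Large Semidefinite Blocks

We now keep the number of blocks subexponential and let their order grow.

**Theorem VII.1.** *There is an absolute constant $C_0$ such that the following holds. Let $n\to\infty$ with $r=o(n)$, $k/(2n)\to\alpha\in(0,1)$, and $n^{C_0}\le N\le e^{o(n)}$. Let $\tau_\star$ be the least $\tau\ge2$ with $1-\theta(\tau)^2\le\alpha$. Then*

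$$\lim\frac{\delta_{\rm avg}(\mathcal S(k,N))}{rn}=\lim\frac{\delta_{\max}(\mathcal S(k,N))}{rn}=2+\tau_\star^2.$$

The substitution $x=2\cos\varphi$ gives $\theta(2)=32\sqrt2/(15\pi)$. Hence these programs match the nuclear norm if and only if

$$\boxed{\ \alpha\ \ge\ 1-\frac{2048}{225\pi^2}\approx0.0778.\ }$$

In other words, the blocks can have less than one twelfth of the usual order at no asymptotic cost in samples. The proof uses two random matrix lemmas, which we establish in Appendices B and C.

### A. The Lower Bound

**Lemma VII.2.** *Fix $\tau>2$ and $\eta>0$, and put $\theta=\theta(\tau)$ and $\chi(x)=1-x/\tau$. Let $\phi_0$ be bounded, Lipschitz, and equal to $\chi^{-1/2}-\theta$ near $[-2,2]$. There is $c>0$ such that the following holds for large $n$. For each subspace $E\subset\mathbb R^{2n}$ with $\dim E\le2n(1-\theta^2)$, the matrix $\phi_0(\widetilde G/\sqrt n)+\eta I$ is psd on $E$ with probability at least $1-e^{-cn}$.*

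If $\tau_\star=2$, use (9). Otherwise take $2<\tau<\tau_\star$, so that $k\le2n(1-\theta^2)$ for large $n$. There are only $e^{o(n)}$ subspaces in Proposition III.3, so the test in the lemma is admissible with high probability. Again $\int\phi_0>0$ and $\int\chi\phi_0=0$. Apply Proposition V.3, and let $\eta\downarrow0$ and $\tau\uparrow\tau_\star$.

### B. The Upper Bound

**Lemma VII.3.** *Fix $0<\alpha_0<\alpha_1<1$ and $0<\varepsilon_0\le1/2$. For large $p$, let $Q$ be a matrix of order $p$ with*

$$\varepsilon_0I\preceq Q\preceq2I,\qquad\operatorname{tr}Q\ge p,\qquad(\operatorname{tr}Q^{1/2})^2\ge(1-\alpha_0)\,p\operatorname{tr}Q.\tag{10}$$

*If $\langle B,Q\rangle<0$, then $B$ fails to be psd on a uniformly random subspace of dimension $\lceil\alpha_1p\rceil$ with probability at least $1/(2p)$.*

Take $\tau>\tau_\star$. Choose $1-\theta(\tau)^2<\alpha_0<\alpha_1<\alpha$ and $\varepsilon_0=(1-2/\tau)/2$. With $q=n$, let $\mathcal Q$ consist of all matrices $Q_W$, over all signals, whose restriction to their range satisfies (10).

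A random $k$-dimensional subspace meets that range in a uniformly random subspace of dimension at least $k-r$. Lemmas VII.3 and IV.2 therefore give a family of at most $n^{C}$ subspaces with $\mathcal Q\subset\mathcal C(\mathcal E)$.

The class $\mathcal Q$ contains $Q_0$ for large $n$. For $W=P_{T^\perp}G/(\tau\sqrt n)$, we have $\operatorname{tr}Q_W=2n$, while $\operatorname{tr}Q_W^{1/2}/(2n)$ concentrates at $\theta(\tau)$ and $\|W\|$ concentrates at $2/\tau$. Thus $Q_W\in\mathcal Q$ except with exponentially small probability. Now (6) gives $\delta\le(2+\tau^2)rn+C$. Letting $\tau\downarrow\tau_\star$ completes the proof of Theorem VII.1. ∎

## VIII. Conclusion

For low-rank matrix regression, a smaller convex program must be paid for with more samples, and we have determined the price. Random subspace relaxations of the nuclear norm attain the exact optimum in both regimes that we solved.

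These results measure the size of a formulation that is fixed independently of the measurements. They are not running-time bounds for arbitrary algorithms. They control exact recovery and the worst-case normalized risk, which is approached at small noise, and they do not give the risk at a fixed noise level.

Two cases remain open. Theorem V.2 has no matching upper bound when $\sqrt\ell\ll r\ll\log(N/n^2)$. We also have not found the exact constant when $k$ and $\log N$ are both proportional to $n$.

## Appendix A: Proof of Theorem V.1

Let $\mathcal L$ be the span of $K$. Write each $M\in K$ as $\sum_i\lambda_iu_iu_i^T$ with decreasing eigenvalues, padded by zeros. Let $M^{(j)}$ retain the first $2^j$ terms, and define

$$\beta_j(M)=\sum_i\lambda_i\min\{i/2^j,\,2^j/i\}^{1/4}.$$

Then $\sum_{j\ge0}\beta_j(M)\le C$, and consecutive terms differ by a factor of at most $2^{1/4}$. For $i\ge2^j$, the indices between $i/2$ and $i$ give $\beta_j(M)\ge c\lambda_i\,i^{3/4}2^{j/4}$. Squaring and summing yields

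$$\|M-M^{(j)}\|_F\le C\,2^{-j/2}\beta_j(M).\tag{11}$$

*1) A local estimate:* Suppose that $K'\subset K$ has diameter $d$ and that $\beta_j\le b$ on $K'$. We claim that

$$w\{M^{(j)}:M\in K'\}\le C\big[\ell^{1/4}(b+2^{j/2}d)+2^j\ell^{-1/4}\big].\tag{12}$$

Let $A_M$ have columns $\lambda_iu_i$ for $i\le2^j$, so that $M^{(j)}=(A_MA_M^T)^{1/2}$. The Araki–Yamagami inequality [24] states that $A\mapsto(AA^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. By Sudakov–Fernique, the left side of (12) is at most

$$\sqrt2\ \mathbb E\sup_{M\in K'}\sum_{i\le2^j}\lambda_i\langle g_i,u_i\rangle,$$

where the $g_i$ are independent standard Gaussian vectors.

Put $c_i=\ell^{-1/4}(2^j/i)^{1/4}$. Since $\lambda_iu_iu_i^T\preceq M$,

$$2\lambda_i\langle g_i,u_i\rangle\le\lambda_i/c_i+c_i\,g_i^TMg_i.$$

The sum of the right sides is at most

$$\ell^{1/4}b+\sum_ic_i+\langle\Xi,M\rangle,\qquad\Xi=\sum_ic_i(g_ig_i^T-I).$$

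The matrix $\Xi$ is centered, and $\mathbb E\|P_{\mathcal L}\Xi\|_F^2\le2\ell\sum_ic_i^2\le4\cdot2^j\sqrt\ell$. Subtracting a fixed point of $K'$ therefore gives

$$\mathbb E\sup_{M\in K'}\langle\Xi,M\rangle\le2d\,2^{j/2}\ell^{1/4}.$$

Also $\sum_ic_i\le C2^j\ell^{-1/4}$. This proves (12).

*2) Fixing the spectrum:* Gaussian concentration shows that a union of $R$ sets, with total diameter $d$, has width at most the largest individual width plus $Cd\sqrt{\log R}$.

Let $h=\lceil\frac12\log_2\ell\rceil$. For $0\le j\le h$, round $\beta_j(M)$ up to a multiple $b_j$ of $1/(h+1)$. Then $\sum_jb_j\le C$, consecutive terms differ by a factor of at most $3$, and at most $e^{C(h+1)}$ sequences occur. Since $\sqrt{h+1}\le C\ell^{1/4}$, we may assume that all of $K$ has the same sequence.

*3) Chaining:* Put $\varepsilon_j=C_1b_j2^{-j/2}$. By (11) and $\lambda_1\le\beta_0(M)$, we can choose $C_1$ so that

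$$\|M-M^{(j)}\|_F\le\varepsilon_j/4,\qquad\|M\|_F\le\varepsilon_0.$$

Let $w_j$ be the supremum of the widths of subsets of $K$ with diameter at most $2\varepsilon_j$. Then $w(K)=w_0$, and $w_h\le2\varepsilon_h\sqrt\ell\le C\ell^{1/4}$.

Take a subset of diameter at most $2\varepsilon_{j-1}$, and choose a maximal $\varepsilon_j$-separated set in it, of size $R$. The truncations $M^{(j)}$ of these points are $\varepsilon_j/2$-separated. Since $\varepsilon_{j-1}\le C\varepsilon_j$, Sudakov minoration and (12) give

$$\varepsilon_j\sqrt{\log R}\le C\big(b_j\ell^{1/4}+2^j\ell^{-1/4}\big).$$

The balls of radius $\varepsilon_j$ about the chosen points cover the subset. By the union estimate,

$$w_{j-1}\le w_j+C\big(b_j\ell^{1/4}+2^j\ell^{-1/4}\big).$$

Sum over $1\le j\le h$. ∎

## Appendix B: Proof of Lemma VII.2

We use the following strong freeness theorem.

**Fact B.1** (Fan, Sun, and Wang [25])**.** *Let $W_p$ be a Gaussian orthogonal ensemble matrix of order $p$ with off-diagonal variance $1/p$. Let $H_p$ be a tuple of deterministic matrices with uniformly bounded norms, and let $\mathsf w$ be a standard semicircular element free from them. Fix a self-adjoint noncommutative polynomial $\pi$ and $\varepsilon>0$. Almost surely, for large $p$, the spectrum of $\pi(W_p,H_p)$ lies within $\varepsilon$ of the spectrum of $\pi(\mathsf w,H_p)$.*

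Let $P_1,P_2$ project onto the two halves of $\mathbb R^{2n}$. The free counterpart of $\widetilde G/\sqrt n$ is

$$\mathsf x=\sqrt2\,(P_1\mathsf wP_2+P_2\mathsf wP_1).$$

We will prove that $P_E\phi_0(\mathsf x)P_E\succeq0$. Polynomial approximation and Fact B.1 then show that the median of the least eigenvalue of $P_E\phi_0(\widetilde G/\sqrt n)P_E$ is at least $-o(1)$. This holds along every sequence of subspaces, hence uniformly. The eigenvalue is $C/\sqrt n$-Lipschitz in $G$, so concentration gives the lemma.

*1) A shift:* In the Fock representation [26], we have $\mathsf w=L_0+L_0^*$, where $L_0^*HL_0=(\operatorname{tr}H/2n)\,I$ for each matrix $H$ of order $2n$. The free model is a subrepresentation, so it suffices to prove positivity here.

Set $L=\sqrt2(P_1L_0P_2+P_2L_0P_1)$. Then $L^*L=I$, $\mathsf x=L+L^*$, and $LP_1=P_2L$. The projection $\Pi=LL^*$ commutes with $P_1$ and $P_2$. For matrices $H$ and continuous functions $h$,

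$$\Pi H\Pi=\sum_{i=1}^2\frac{\operatorname{tr}(P_iH)}nP_i\Pi,\qquad
\Pi^\perp h(\mathsf x)\Pi^\perp=\Big(\int h\Big)\Pi^\perp.\tag{13}$$

The first identity follows by substitution. For the second, expand a power of $L+L^*$. Only the words that reduce to $I$ survive compression, and the Catalan numbers count them.

Let $\phi_{\rm e},\phi_{\rm o}$ be the even and odd parts of $\phi_0$. Even functions of $\mathsf x$ commute with $P_1,P_2$, and odd functions exchange their ranges. By convexity, $\phi_{\rm e}\ge1-\theta\ge0$ on $[-2,2]$.

Take $\zeta$ in the range of $P_E$, and put $\zeta_i=P_i\zeta$. If either part vanishes, then $\langle\zeta,\phi_0(\mathsf x)\zeta\rangle\ge0$. Otherwise define $\epsilon_i=\|\Pi\zeta_i\|^2/\|\zeta_i\|^2$.

*2) The effect of dimension:* Rescale the two parts to obtain $\zeta'$ with $\|\zeta_i'\|^2=\epsilon_i$. Then $\|\Pi\zeta_i'\|=\epsilon_i$. Moreover, $\zeta'$ lies in the range of $P_{E'}$, where $E'$ is the correspondingly rescaled subspace.

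Let $v=\sum_i\Pi\zeta_i'/\epsilon_i$, omitting any zero term. By (13),

$$(\epsilon_1+\epsilon_2)^2=\langle v,\zeta'\rangle^2\le\langle v,P_{E'}v\rangle\|\zeta'\|^2\le\frac{\dim E}n(\epsilon_1+\epsilon_2).$$

Thus $m_i=1-\epsilon_i$ satisfy $m_1+m_2\ge2\theta^2$. Both are positive because $2\theta^2\ge2\theta(2)^2>1$.

*3) Positivity:* Write $\zeta$ as a multiple of $D\zeta''$, where $\|\zeta_i''\|^2=m_i$ and $D=\gamma^{1/2}P_1+\gamma^{-1/2}P_2$. Put $B=D\phi_0(\mathsf x)D+\theta I$, and define the even function

$$\Delta=(\gamma\phi_{\rm e}+\theta)(\phi_{\rm e}/\gamma+\theta)-\phi_{\rm o}^2\ \ge\ \big(\chi(x)\chi(-x)\big)^{-1/2}>0.$$

Then $B\succ0$. With all functions evaluated at $\mathsf x$,

$$B^{-1}=\Delta^{-1}\big[(\phi_{\rm e}/\gamma+\theta)P_1+(\gamma\phi_{\rm e}+\theta)P_2-\phi_{\rm o}\big].$$

The vector $v=\sum_i\Pi^\perp\zeta_i''/m_i$ has two parts of unit norm. With $s=\gamma+1/\gamma\ge2$, identity (13) gives

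$$\langle v,B^{-1}v\rangle=\int\frac{s\phi_{\rm e}+2\theta}{\theta^2+s\theta\phi_{\rm e}+\phi_{\rm e}^2-\phi_{\rm o}^2}.$$

The integrand is nonincreasing in $s$ provided that $\phi_{\rm e}^2-\phi_{\rm o}^2\le\theta^2$. This condition is equivalent to

$$\theta\big(\sqrt{\chi(x)}+\sqrt{\chi(-x)}\big)\ge1,$$

which holds because the sum is at least $\sqrt2$. At $s=2$, the integrand equals that same sum. Hence $\langle v,B^{-1}v\rangle\le2\theta$.

By Cauchy–Schwarz,

$$\langle\zeta'',B\zeta''\rangle\ge\frac{\langle v,\zeta''\rangle^2}{2\theta}=\frac{(m_1+m_2)^2}{2\theta}\ge\theta\|\zeta''\|^2.$$

This says that $\langle\zeta,\phi_0(\mathsf x)\zeta\rangle\ge0$. ∎

## Appendix C: Proof of Lemma VII.3

Suppose that the lemma fails along a sequence $p\to\infty$. List the eigenvalues $b_i$ of $B$ in increasing order and the eigenvalues $q_i$ of $Q$ in decreasing order. Then $\sum_ib_iq_i\le\langle B,Q\rangle<0$.

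*1) Removing outliers:* Let $h=\lceil\varepsilon p\rceil$ for a small fixed $\varepsilon$. Raise the first $h$ entries of $q$ to $4$. This requires mass between $2h$ and $4h$. Obtain it by lowering entries toward $\varepsilon_0$, starting from the last. Condition (10) ensures that enough mass is available.

The new vector $q'$ is constant on its first $h$ entries and on its last $h$ entries. Mass has moved toward smaller $b_i$, so $\sum_ib_iq_i'<0$. The total mass is unchanged, and $\sum_i\sqrt{q_i}$ has fallen by at most $\sqrt{4hp}$. For small $\varepsilon$, there is thus a fixed $\alpha_2<\alpha_1$ with

$$\Big(\sum_i\sqrt{q_i'}\Big)^2\ge(1-\alpha_2)\,p\sum_iq_i'.$$

Form $b'$ by averaging $b$ over $h$ simultaneous cyclic shifts of its first $h$ entries and its last $h$ entries. Then $\sum_ib_i'q_i'=\sum_ib_iq_i'<0$. By rotational invariance and a union bound over the shifts, $\operatorname{diag}(b')$ is psd on the random subspace with probability at least $1/2$.

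Normalize so that $\max_i|b_i'|=1$. At least $h$ entries attain this maximum. Along a subsequence, the empirical law of $(b_i',q_i')$ converges to that of a bounded pair $(\mathsf b,\mathsf q)$ with

$$\mathbb E\,\mathsf{bq}\le0,\qquad\mathsf q\ge\varepsilon_0,\qquad\mathbb P\{\mathsf b\ne0\}>0,\qquad(\mathbb E\sqrt{\mathsf q})^2\ge(1-\alpha_2)\mathbb E\,\mathsf q.\tag{14}$$

In particular, $\mathbb P\{\mathsf b<0\}>0$.

*2) The limiting spectrum:* Represent the subspace as the range of a $p\times k$ standard Gaussian matrix $\Gamma$, where $k=\lceil\alpha_1p\rceil$. By the Marchenko–Pastur theorem for real diagonal weights [27], the spectral distribution of $k^{-1}\Gamma^T\operatorname{diag}(b')\Gamma$ has a deterministic limit. Its Stieltjes transform $s=s(z)$ satisfies

$$z=-\frac1s+\frac1{\alpha_1}\mathbb E\frac{\mathsf b}{1+\mathsf bs},\qquad\operatorname{Im}z>0.\tag{15}$$

The limit is supported on $[0,\infty)$. Hence $s$ extends to $(-\infty,0)$ and maps it increasingly onto an interval $(0,s_*)$.

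Taking imaginary parts in (15) gives $\mathbb E|\mathsf bs/(1+\mathsf bs)|^2\le\alpha_1$. By Fatou's lemma, this persists for all $s\in(0,s_*)$. Integrate over compact subintervals. A double pole is not integrable, so $\mathsf b\ge-1/s_*$ almost surely. Since $\mathsf b$ takes negative values, $s_*$ is finite.

Equation (15) now extends to $z<0$, where $1+\mathsf bs>0$. It gives

$$\mathbb E(1+\mathsf bs)^{-1}=1-\alpha_1(1+zs).$$

By Cauchy–Schwarz and (14),

$$(\mathbb E\sqrt{\mathsf q})^2\le\mathbb E[\mathsf q(1+\mathsf bs)]\ \mathbb E(1+\mathsf bs)^{-1}\le\big(1-\alpha_1(1+zs)\big)\mathbb E\,\mathsf q.$$

Letting $z\uparrow0$ contradicts (14), because $\alpha_2<\alpha_1$. ∎
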